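# Exact Relaxation and Step-Size Conditions for a Hybrid Algorithm for Variational Inclusions, Generalized Equilibrium Problems, and Quasi-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the relaxations $t_n=1-\alpha_n\in[0,1]$ and step sizes $\lambda_n\in(0,2\alpha]$ for which the hybrid algorithm of Cholamjiak and Suantai converges strongly to the nearest common solution of every consistent problem in Hilbert spaces. Here $\alpha$ is the constant of inverse strong monotonicity, and the other parameters are assumed nondegenerate and of bounded 2-variation, for instance constant. For Lipschitz quasi-nonexpansive mappings, it is necessary and sufficient that $\sum\lambda_n^2=\infty$ and that $\{t_n\}$ satisfy an entropy condition. That condition follows from $\sum t_n/\log(n+1)=\infty$, and is equivalent to it when $\{t_n\}$ is nonincreasing. For general sequences it depends on the order of the terms, and no test of the form $\sum f_n(t_n)=\infty$ with $f_n\ge0$ can replace it. When it is violated, the algorithm can fail even for a contraction in $\mathbb R^7$. The exact conditions for Hölder continuous and for fixed-point closed mappings are also found.

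## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of $T:C\to C$. We call $T$

1. *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ whenever $x\in C$ and $p\in F(T)$;
2. *fixed-point closed* if $v_n\to v$ and $v_n-Tv_n\to0$ imply $v\in F(T)$;
3. *$\gamma$-Hölder on bounded sets*, where $0<\gamma\le1$, if on each bounded subset of $C$ we have $\|Tx-Ty\|\le L\|x-y\|^\gamma$ for some $L$.

For a nonexpansive $T$ with a fixed point, the Mann iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ converges weakly if $\sum\alpha_n(1-\alpha_n)=\infty$ [1]. Strong convergence can be enforced by projecting onto outer approximations of the solution set [2, 3]. Takahashi, Takeuchi, and Kubota gave the following version, called the shrinking projection method.

**Theorem 1.1** (see [4]). *Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. Take $x_0\in H$, $C_1=C$, $x_1=P_Cx_0$, and*
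$$
y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\quad C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\quad x_{n+1}=P_{C_{n+1}}x_0 .
$$
*If $0\le\alpha_n\le a<1$, then $x_n\to P_{F(T)}x_0$.*

Given $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{\infty\}$, the generalized equilibrium problem asks for $x\in C$ with
$$F(x,y)+\varphi(y)\ge\varphi(x),\quad\forall y\in C. \tag{1.1}$$
Its solution set is written $\mathrm{GEP}(F,\varphi)$.

Let $M:H\to2^H$ be maximal monotone, with resolvents $J_{M,\lambda}=(I+\lambda M)^{-1}$. Let $A:H\to H$ be $\alpha$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. We write $I(A,M)$ for the solution set of the variational inclusion
$$0\in Ax+Mx. \tag{1.2}$$

Cholamjiak and Suantai [5] combined these problems with the fixed point problem for $T_1,\dots,T_N:C\to C$. To find a point of
$$\Omega=\bigcap_{i=1}^NF(T_i)\cap\mathrm{GEP}(F,\varphi)\cap I(A,M),$$
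they start from $x_0\in H$, $C_1=C$, $x_1=P_Cx_0$, and determine $u_n\in C$, $y_n$, $z_n$, $x_{n+1}$ by
$$
\begin{aligned}
&F(u_n,y)+\varphi(y)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge\varphi(u_n),\quad\forall y\in C,\\
&y_n=\alpha_nx_n+(1-\alpha_n)W_nu_n,\\
&z_n=J_{M,\lambda_n}(y_n-\lambda_nAy_n),\\
&C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|y_n-z\|\le\|x_n-z\|\},\\
&x_{n+1}=P_{C_{n+1}}x_0 .
\end{aligned}\tag{1.3}
$$
Here $W_n=U_{n,N}$ is the $W$-mapping of Atsushiba and Takahashi [6], given by $U_{n,0}=I$ and $U_{n,i}=\beta_{n,i}T_iU_{n,i-1}+(1-\beta_{n,i})I$.

**Theorem 1.2** (see [5, Theorem 3.1]). *Let $F,\varphi$ be as in Lemma 2.1 below, let each $T_i$ be quasi-nonexpansive and Lipschitz, and let $\Omega\ne\emptyset$. Suppose that $0\le\alpha_n\le a<1$, $r_n\ge b>0$, and $0<c\le\lambda_n\le d<2\alpha$. Suppose also that $\beta_{n,i}\to\beta_i$, where $\beta_i\in(0,1)$ for $i<N$, $\beta_N\in(0,1]$, and $\sum_i\beta_i=1$. Then the four sequences in (1.3) converge strongly to $P_\Omega x_0$.*

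The assumption on $\beta_{n,i}$ is implicit in [5], where it enters through Lemmas 2.6 and 2.7.

Other work has enlarged the class of problems. Kumam et al. [7] treated generalized mixed equilibrium problems. Bauschke, Chen, and Wang [8] showed that fixed-point closedness suffices for the unrelaxed shrinking projection method. More recently, Uba [9] handled countable families in Banach spaces, and Madariaga [10] handled randomly activated operators. The fixed point theorems of [9, 10] still keep the relaxations away from zero.

As for the parameters, Kimura and Takahashi [11] need only $\liminf\alpha_n<1$ for relatively nonexpansive mappings. The steps of such projection methods are square summable [2], and this leads routinely to the conditions $\sum(1-\alpha_n)^2=\infty$ and $\sum\lambda_n^2=\infty$. The second is the condition of Brézis and Lions [12] for the proximal point algorithm. We claim no new idea for the sufficiency of these two conditions.

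Motivated by these results, we ask exactly how small $t_n=1-\alpha_n$ and $\lambda_n\in(0,2\alpha]$ may be in (1.3). Assume that $r_n$ and $\beta_{n,i}$ are nondegenerate and of bounded 2-variation (conditions (C1)–(C3) in Section 3). We prove that (1.3) solves every consistent problem in one of the classes below if and only if $\sum\lambda_n^2=\infty$ and $\{t_n\}$ satisfies the corresponding condition $(D_\gamma)$, defined in Section 2.

| Quasi-nonexpansive mappings $T_i$ | Condition | Its form for nonincreasing $t_n$ |
|---|---|---|
| fixed-point closed | $(D_0)$ | $\sum t_n^2=\infty$ |
| Hölder, with product of exponents at least $\gamma\in(0,1)$ | $(D_\gamma)$ | $\sum t_n^{2/(1+\gamma)}=\infty$ |
| Lipschitz | $(D_1)$ | $\sum t_n/\log(n+1)=\infty$ |

The first row needs no assumption on the 2-variation and contains Theorem 1.2. The last row concerns the mappings of Theorem 1.2. It allows $t_n=1/n$, far beyond the reach of square summability, and it shows that Mann's condition is not enough. For $\gamma>0$ and general sequences, we show that no series test describes the answer.

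The logarithm comes from Young's estimate for Riemann–Stieltjes sums [13] at its critical exponent. A logarithmic loss there is known from the sewing lemma of Broux and Zambotti [14]. Curves of critical regularity with divergent area, which we use for the converse, are also known [15, 16]. The entropy sums in $(D_1)$ are of the kind used by Korenblum [17]. To our knowledge, these ideas have not been connected with projection methods before.

## 2. Preliminaries and Lemmas

We use the following standard facts [18]. For $x\in H$ and $y\in C$,
$$\|y-P_Cx\|^2\le\|y-x\|^2-\|P_Cx-x\|^2. \tag{2.1}$$
For $x,y\in H$ and $\beta\in[0,1]$,
$$\|\beta x+(1-\beta)y\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|x-y\|^2. \tag{2.2}$$
A quasi-nonexpansive mapping on $C$ has a closed convex fixed point set. For $0<\lambda\le2\alpha$, the mapping $J_{M,\lambda}(I-\lambda A)$ is nonexpansive, with fixed point set $I(A,M)$. Every monotone operator has a maximal monotone extension, and maximal monotone operators have closed graphs.

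For problem (1.1) we use the conditions of [5]:

- (A1) $F(x,x)=0$ on $C$;
- (A2) $F(x,y)+F(y,x)\le0$ on $C\times C$;
- (A3) each $F(\cdot,y)$ is weakly upper semicontinuous;
- (A4) each $F(x,\cdot)$ is convex;
- (A5) each $F(x,\cdot)$ is lower semicontinuous;
- (B1) given $x\in H$ and $r>0$, some $y_x\in\operatorname{dom}\varphi$ satisfies $F(z,y_x)+\varphi(y_x)+\frac1r\langle y_x-z,z-x\rangle<\varphi(z)$ for all $z\in C$ outside a bounded set;
- (B2) $C$ is bounded.

**Lemma 2.1** (see [19]). *Let $F$ satisfy (A1)–(A5), let $\varphi$ be proper, convex, and lower semicontinuous, and assume (B1) or (B2). For $x\in H$ and $r>0$, exactly one $z=S_rx\in C$ satisfies*
$$F(z,y)+\varphi(y)+\tfrac1r\langle y-z,z-x\rangle\ge\varphi(z),\quad\forall y\in C.$$
*The mapping $S_r$ is firmly nonexpansive, and $F(S_r)=\mathrm{GEP}(F,\varphi)$ is closed and convex.*

If $F=0$ and $\varphi=0$, then (B1) holds with $y_x=P_Cx$, and $S_r=P_C$. We also need the familiar estimate
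$$\|S_rx-S_sx\|\le\frac{|r-s|}r\|S_rx-x\|. \tag{2.3}$$
To obtain it, test the inequalities for $u=S_rx$ and $v=S_sx$ at $v$ and $u$, respectively, and add them. By (A2), $\|u-v\|^2\le(1-s/r)\langle u-v,u-x\rangle$.

**Lemma 2.2** (see [20, 21]). *Let $S$ be a subset of a Hilbert space $E$, and let $V:S\to E$.*

1. *If $\|Vx-Vy\|\le L\|x-y\|^\gamma$ on $S$, with $0<\gamma\le1$, then $V$ extends to $E$ with the same inequality.*
2. *If $S$ is closed and $V$ is continuous, then $V$ extends continuously to $E$.*

A *chain* is a finite list of indices $n_0<\dots<n_k$. A sequence $\{a_n\}$ in a Hilbert space has *bounded 2-variation* if $\sum_{j<k}\|a_{n_{j+1}}-a_{n_j}\|^2$ is bounded over all chains. This holds if $\sum\|a_{n+1}-a_n\|<\infty$, and in particular for bounded monotone real sequences.

**Lemma 2.3.** *If $\{a_n\}$ has bounded 2-variation, there is a bounded sequence $0=\rho_1<\rho_2<\cdots$ such that $\|a_m-a_n\|^2\le\rho_m-\rho_n$ for $m>n$, and any two consecutive increments of $\{\rho_n\}$ differ by a factor of at most $1.01$. In particular, $\{a_n\}$ converges.*

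*Proof.* Let $\nu_n$ be the largest value of $\sum_{j<k}\|a_{n_{j+1}}-a_{n_j}\|^2$ over chains ending at $n$. Then $\{\nu_n\}$ is bounded, and $\nu_m\ge\nu_n+\|a_m-a_n\|^2$ for $m>n$. Put
$$\rho_{n+1}-\rho_n=\sum_{k\ge1}1.01^{-|n-k|}(\nu_{k+1}-\nu_k+2^{-k}).$$
These increments are summable, dominate $\nu_{n+1}-\nu_n$, and have the required ratios. □

For $0<\gamma\le1$ and $0<h\le2$, put
$$
\omega(h)=\begin{cases}h^{-(1-\gamma)/2},&\gamma<1,\\ 1+\log(1/h),&\gamma=1,\end{cases}\qquad \kappa(h)=h\,\omega(h),\qquad\kappa(0)=0 .
$$
The function $\omega$ is positive and decreasing, and tends to $\infty$ at $0$. On $[0,1]$ the function $\kappa$ is continuous, increasing, and concave, hence subadditive. It also satisfies $\kappa(1)=1$ and $\kappa(sh)\le\kappa(s)\kappa(h)$ there.

**Definition 2.4.** Let $\{t_n\}\subset[0,1]$ and $0<\gamma\le1$. We say that $\{t_n\}$ satisfies $(D_\gamma)$ if there are **no** strictly increasing $\{\tau_n\}\subset[0,1]$ and $K\ge1$ such that
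$$\sum_{j<k}t_{n_j}\le K+K\sum_{j<k}\kappa(\tau_{n_{j+1}}-\tau_{n_j})\quad\text{for every chain } n_0<\dots<n_k. \tag{2.4}$$
We say that $\{t_n\}$ satisfies $(D_0)$ if $\sum t_n^2=\infty$.

**Lemma 2.5.** *Let $\{t_n\}\subset[0,1]$.*

1. *If $\sum t_n/\log(n+1)=\infty$, then $(D_1)$ holds. The converse is true when $\{t_n\}$ is nonincreasing.*
2. *If $0<\gamma<1$ and $\{t_n\}$ is nonincreasing, then $(D_\gamma)$ holds if and only if $\sum t_n^{2/(1+\gamma)}=\infty$.*

*Proof.* Suppose that (2.4) holds, and put $\Delta_n=\tau_{n+1}-\tau_n$. Then
$$\sum_{n\le k}\bigl(t_n-K\kappa(\Delta_n)\bigr)\le K,\quad\forall k. \tag{2.5}$$
Let $\gamma=1$. The tangent to $\kappa$ at $(n+1)^{-2}$ gives $\kappa(\Delta_n)\le(n+1)^{-2}+2\Delta_n\log(n+1)$. Summation by parts in (2.5), with the decreasing weights $1/\log(n+1)$, therefore yields
$$\sum_n\frac{t_n}{\log(n+1)}\le\frac K{\log2}+K\sum_n\frac{\kappa(\Delta_n)}{\log(n+1)}<\infty .$$
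Let $\gamma<1$ and $s=2/(1+\gamma)>1$. If $\{t_n\}$ is nonincreasing, (2.5) gives $t_k\le\frac Kk+\frac Kk\sum_{n\le k}\Delta_n^{1/s}$. By Hardy's inequality, the arithmetic means of an $\ell^s$ sequence lie in $\ell^s$. Hence $\sum t_k^s<\infty$.

Conversely, suppose that $\{t_n\}$ is nonincreasing and the relevant series converges. Put $\Delta_n=c(t_n/\log(n+1)+2^{-n})$ if $\gamma=1$, and $\Delta_n=c(t_n^s+2^{-n})$ otherwise, with $c$ chosen so that $\sum\Delta_n=1$. In the first case $\Delta_n\le1/n$, so $\kappa(\Delta_n)\ge\Delta_n(1+\log n)\ge ct_n$. In the second case $\kappa(\Delta_n)\ge c^{1/s}t_n$. Thus (2.4) holds term by term for $\tau_n=\sum_{k<n}\Delta_k$ and a suitable $K$. □

**Lemma 2.6.** *Let $0<\gamma\le1$.*

1. *Some sequence in $(0,1]$ tending to $0$ violates $(D_\gamma)$, although its nonincreasing rearrangement satisfies $(D_\gamma)$.*
2. *There are no functions $f_n:[0,1]\to[0,\infty)$ such that $(D_\gamma)$ is equivalent to $\sum f_n(t_n)=\infty$ for all $\{t_n\}\subset[0,1]$.*

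*Proof.* (1) For $j\ge2$, let $l=l(j)$ satisfy $2^l\le j<2^{l+1}$. Choose positive integers $k_j$ successively, so large that $h_j=2^{-l}/k_j$ satisfies
$$\kappa(h_{j+1})\le\tfrac12\kappa(h_j),\qquad\omega(h_{j+1})\ge2\omega(h_j),\qquad k_j\kappa(h_j)\ge j.$$
In $I_l=[1-2^{1-l},1-2^{-l})$ choose an arithmetic progression $Z_j$ with $k_j$ terms and difference $h_j$. Choose the starting points so that the $Z_j$ are disjoint. Each $I_l$ contains finitely many of these points, so we can list $\bigcup Z_j$ as $\tau_1<\tau_2<\cdots$. Put $t_n=\kappa(h_j)$ when $\tau_n\in Z_j$.

Take a chain, with gaps $g_i=\tau_{n_{i+1}}-\tau_{n_i}$. At most $1+\sum_i\min\{g_i/h_j,1\}$ of its points lie in $Z_j$, because the gaps between two such points add up to at least $h_j$. Hence
$$\sum_it_{n_i}\le\sum_j\kappa(h_j)+\sum_i\sum_j\min\{g_i\omega(h_j),\kappa(h_j)\}\le2+4\sum_i\kappa(g_i).$$
For the last inequality, the terms with $h_j\ge g_i$ and those with $h_j<g_i$ are each dominated by a geometric series with sum $2\kappa(g_i)$. So $(D_\gamma)$ fails.

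The nonincreasing rearrangement consists of successive runs of $k_j$ terms equal to $\kappa(h_j)$. Suppose that it satisfies (2.4) with some $\{\tau'_n\}$ and $K$. Let $L_j$ be the sum of $\tau'_{n+1}-\tau'_n$ over the run with index $j$. By (2.4) and concavity,
$$k_j\kappa(h_j)\le K+Kk_j\kappa(L_j/k_j).$$
For $j\ge2K$ this gives $\kappa(h_j)\le2K\kappa(2^lL_jh_j)$. Thus either $2^lL_j\ge1$ or $\kappa(2^lL_j)\ge1/(2K)$. In both cases $L_j\ge c2^{-l}\ge c/j$, with $c>0$ independent of $j$. This contradicts $\sum L_j\le1$.

(2) First observe that inserting zeros into a sequence does not affect $(D_\gamma)$. Indeed, (2.4) passes to subsequences. In the other direction, replace $\tau_n$ by $(1+\tau_n)/2$ and $K$ by $2K$, and extend $\{\tau_n\}$ increasingly to the new indices. Deleting the new indices from a chain lowers the left side of (2.4) by at most $1$ and does not raise the right side.

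Suppose that such $f_n$ exist. Replacing $f_n$ by $\min\{f_n,1\}$, we may assume $f_n\le1$. The two sequences in (1) differ by a permutation within each finite block $\{n:\tau_n\in I_l\}$. Let block $l$ have $b_l$ terms. By compactness, we can choose $b_l$ indices $n$, beyond those chosen for earlier blocks, over which $f_n(v)$ varies by at most $2^{-l}/b_l$ for each value $v$ in the block. Place each block on its indices, in either of the two orders, and put zeros elsewhere. The resulting sequences satisfy $\sum|f_n(t'_n)-f_n(t''_n)|\le1$, yet exactly one of them satisfies $(D_\gamma)$. This is a contradiction. □

The next lemma is the main tool for convergence. Estimate (2.7) is a discrete bound of Young type; compare [13, 14].

**Lemma 2.7.** *Let $0<\gamma\le1$, and let $\{t_n\}$ satisfy $(D_\gamma)$. Let $\{x_n\},\{w_n\}\subset H$, let $\{\tau_n\}\subset[0,1]$ be strictly increasing, and let $L>0$. Suppose that for all $m>n$,*
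$$
\begin{gathered}
\|x_m-x_n\|\le L(\tau_m-\tau_n)^{1/2},\qquad\|w_m-w_n\|\le L(\tau_m-\tau_n)^{\gamma/2},\\
\|x_n+t_nw_n-x_m\|\le\|x_n-x_m\|.
\end{gathered}\tag{2.6}
$$
*Then $\liminf\|w_n\|=0$.*

*Proof.* Put $f(n,m)=\langle w_n,x_m-x_n\rangle$. This function is bounded, and for $n\le l\le m$,
$$f(n,l)+f(l,m)-f(n,m)=\langle w_l-w_n,x_m-x_l\rangle\le L^2(\tau_m-\tau_n)^{(1+\gamma)/2}.$$
By the definition of $\omega$, there is a constant $B>0$ with $2L^2h^{(1+\gamma)/2}=Bh(\omega(h)-\omega(2h))$ on $(0,1]$. For a chain with $k\ge1$, write $h_j=\tau_{n_{j+1}}-\tau_{n_j}$ and $h=\sum h_j$. We claim that
$$\sum_{j<k}f(n_j,n_{j+1})\le f(n_0,n_k)+B\sum_{j<k}h_j\bigl(\omega(h_j)-\omega(2h)\bigr). \tag{2.7}$$
This is clear for $k=1$. For $k>1$, choose $i$ such that $[\tau_{n_i},\tau_{n_{i+1}}]$ contains the midpoint of $[\tau_{n_0},\tau_{n_k}]$. The chains $n_0,\dots,n_i$ and $n_{i+1},\dots,n_k$ have fewer steps, and each spans a length of at most $h/2$. A chain with one index contributes nothing. By induction, and since $\omega(h_i)\ge\omega(h)$, the left side of (2.7) is at most
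$$f(n_0,n_i)+f(n_i,n_{i+1})+f(n_{i+1},n_k)+B\sum_{j<k}h_j\bigl(\omega(h_j)-\omega(h)\bigr).$$
The first three terms add up to at most $f(n_0,n_k)+2L^2h^{(1+\gamma)/2}$. The choice of $B$ now gives (2.7).

Suppose that $\|w_n\|\ge c>0$ for $n\ge n^*$. If $m>n\ge n^*$ and $t_n>0$, the last inequality in (2.6) gives $f(n,m)\ge c^2t_n/2$. From an arbitrary chain, delete every index $n$, except the last, for which $n<n^*$ or $t_n=0$. This lowers $\sum t_{n_j}$ by at most $n^*$ and, by subadditivity, does not raise $\sum\kappa(h_j)$. Applying (2.7) to the remaining chain, we find for the original one
$$\sum_{j<k}t_{n_j}\le n^*+\frac2{c^2}\Bigl(\sup|f|+B\sum_{j<k}\kappa(h_j)\Bigr).$$
This contradicts $(D_\gamma)$. □

The last two lemmas prepare the converse.

**Lemma 2.8.** *Let $0<\gamma\le1$. There are a Hilbert space $X$, equal to $\mathbb R^2$ if $\gamma=1$, and mappings $\xi,\eta:[0,1]\to X$ and $g:[0,1]\to\mathbb R$ such that $\xi$ and $g$ are $\frac12$-Hölder and, for $0\le\tau<\tau+h\le1$,*
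$$
\begin{gathered}
\|\eta(\tau+h)-\eta(\tau)\|\le\tfrac14\|\xi(\tau+h)-\xi(\tau)\|^\gamma,\\
g(\tau+h)-g(\tau)+\langle\eta(\tau),\xi(\tau+h)-\xi(\tau)\rangle\ge\kappa(h).
\end{gathered}
$$

*Proof.* It suffices to prove both inequalities up to positive constants, since $\xi$ and $g$ can then be multiplied by a large number. Write $\delta$ for the increment from $\tau$ to $\tau+h$.

For $\gamma<1$, take $X=L^2[0,1]$, $\xi(\tau)=\mathbf 1_{[0,\tau]}$, $\eta(\tau)(s)=|s-\tau|^{(\gamma-1)/2}$, and $g=0$. Then $\|\delta\xi\|^2=h$ and $\langle\eta(\tau),\delta\xi\rangle=\frac2{1+\gamma}\kappa(h)$. Moreover,
$$\|\delta\eta\|^2\le h^\gamma\int_{\mathbb R}\bigl(|s|^{(\gamma-1)/2}-|s-1|^{(\gamma-1)/2}\bigr)^2ds,$$
and the integral is finite.

For $\gamma=1$, take $X=\mathbb C$ with $\langle a,b\rangle=\operatorname{Re}(\bar ab)$, and put
$$\chi_j(\tau)=2^{-j}e^{\mathrm i4^j\tau},\qquad\xi=\sum_{j\ge0}\chi_j,\qquad\eta=\mathrm i\xi.$$
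Let $m_j=2^{-j}\min\{4^jh,1\}$. Then $\sum m_j\le4\sqrt h$ and $|\delta\chi_j|\le2m_j$, so $\xi$ is $\frac12$-Hölder.

The diagonal part of $\langle\eta(\tau),\delta\xi\rangle=\sum_{j,k}\langle\mathrm i\chi_j(\tau),\delta\chi_k\rangle$ is $S(h)=\sum_j4^{-j}\sin(4^jh)$, and $|S(h)|\le4\sqrt h$. At least $\log_4(1/h)$ indices satisfy $4^jh\le1$, and each contributes at least $h/2$. The others together contribute at least $-4h/3$. Hence $S(h)\ge\kappa(h)/3-2h$.

For $j\ne k$, put
$$g_{jk}(\tau)=\int_0^\tau\langle\mathrm i\chi_j,\chi_k'\rangle\,ds=2^{k-j}\,\frac{\sin((4^k-4^j)\tau)}{4^k-4^j}.$$
Then $|g_{jk}|\le\frac432^{-j-k}$. With $a=4^j$ and $b=4^k$,
$$\bigl|\delta g_{jk}-\langle\mathrm i\chi_j(\tau),\delta\chi_k\rangle\bigr|\le2^{-j-k}\Bigl|\int_0^h(e^{-\mathrm ias}-1)\,be^{\mathrm ibs}\,ds\Bigr|\le5m_jm_k .$$
Indeed, if $bh\le1$, the modulus of the integral is at most $bh\min\{ah,2\}$. If $ah\le1<bh$, integration by parts bounds it by $2ah$. If $ah,bh>1$, direct integration bounds it by $2b/|b-a|+2<5$.

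Put $g(\tau)=82\tau-\sum_{j\ne k}g_{jk}(\tau)$. Summing the last estimate gives
$$|\delta g+\langle\eta(\tau),\delta\xi\rangle-82h-S(h)|\le80h.$$
Therefore $g$ is $\frac12$-Hölder and $\delta g+\langle\eta(\tau),\delta\xi\rangle\ge\kappa(h)/3$. □

**Lemma 2.9.** *Let $0\le\gamma\le1$, and suppose that $\{t_n\}$ violates $(D_\gamma)$. Then there are a Hilbert space $X$, sequences $\{\xi_n\}\subset X$ and $\{G_n\}\subset\mathbb R$ of bounded 2-variation, and a convergent sequence $\{\eta_n\}\subset X$ such that*
$$G_m-G_n+\langle\eta_n,\xi_m-\xi_n\rangle\ge t_n,\quad\forall m>n. \tag{2.8}$$
*If $\gamma>0$, then also $\|\eta_m-\eta_n\|\le\frac14\|\xi_m-\xi_n\|^\gamma$. If $\gamma=1$, then $X=\mathbb R^2$.*

*Proof.* If $\gamma=0$, choose positive $c_n\to0$ with $\sum(t_n/c_n)^2<\infty$. In $X=\ell^2$, with standard basis $\{e_n\}$, take $\xi_n=\sum_{k<n}(t_k/c_k)e_k$, $\eta_n=c_ne_n$, and $G_n=0$.

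Let $\gamma>0$, and take $\{\tau_n\}$ and $K$ as in (2.4). Let $\Gamma_n$ be the largest value of
$$\sum_{j<k}\bigl[t_{n_j}-K\kappa(\tau_{n_{j+1}}-\tau_{n_j})\bigr]$$
over chains ending at $n$, the chain with one index giving $0$. Then $0\le\Gamma_n\le K$, and
$$\Gamma_m-\Gamma_n\ge t_n-K\kappa(\tau_m-\tau_n),\quad\forall m>n. \tag{2.9}$$
By (2.9) and concavity, the decreases of $\Gamma$ along a chain with $l$ steps add up to at most $Kl\kappa(1/l)=K\omega(1/l)$. Its absolute increments therefore add up to at most $K+2K\omega(1/l)$.

Given any chain, apply this bound to the endpoints of its $k$ largest absolute increments. They form a chain with at most $2k$ steps, so the $k$th largest absolute increment is at most $K/k+4K\kappa(1/(2k))$. These numbers are square summable because $\gamma>0$. Hence $\{\Gamma_n\}$ has bounded 2-variation.

With $\xi,\eta,g$ from Lemma 2.8, put $\xi_n=K\xi(\tau_n)$, $\eta_n=\eta(\tau_n)$, and $G_n=\Gamma_n+Kg(\tau_n)$. All the assertions follow from that lemma and (2.9). □

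## 3. Strong Convergence Theorems

In this section we prove convergence of (1.3) and then show that our conditions on $\alpha_n$ and $\lambda_n$ are necessary. Fix $N\ge1$ and $\alpha>0$.

A *problem* consists of $H$, $C$, a point $x_0\in H$, functions $F,\varphi$ as in Lemma 2.1, an $\alpha$-inverse strongly monotone $A$, a maximal monotone $M$, and quasi-nonexpansive $T_1,\dots,T_N:C\to C$, such that $\Omega\ne\emptyset$. It is *of class $0$* if every $T_i$ is fixed-point closed. It is *of class $\gamma\in(0,1]$* if each $T_i$ is $\gamma_i$-Hölder on bounded sets, with $\gamma_1\cdots\gamma_N\ge\gamma$. The problems of Theorem 1.2 are of class $1$, and hence of every class.

Write $t_n=1-\alpha_n$. We use the following conditions:

- (C1) $\alpha_n,\beta_{n,i}\in[0,1]$, $0<\lambda_n\le2\alpha$, and $r_n\ge b>0$;
- (C2) $\liminf_n\beta_{n,i}>0$ for $i\le N$, and $\limsup_n\beta_{n,i}<1$ for $i<N$;
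- (C3) $\{r_n\}$ and each $\{\beta_{n,i}\}_n$ have bounded 2-variation.

**Theorem 3.1.** *Consider a problem of class $\gamma\in[0,1]$. Assume (C1) and (C2), and also (C3) if $\gamma>0$. If $\sum\lambda_n^2=\infty$ and $\{1-\alpha_n\}$ satisfies $(D_\gamma)$, then the sequences $\{x_n\}$, $\{y_n\}$, $\{z_n\}$, and $\{u_n\}$ in (1.3) converge strongly to $P_\Omega x_0$.*

*Proof.* The set $\Omega$ is closed and convex by the facts recalled in Section 2. We have $u_n=S_{r_n}x_n$. Put $v_{n,i}=U_{n,i}u_n$ and $w_n=v_{n,N}-x_n$, so that $y_n=x_n+t_nw_n$. The argument has five steps.

*Step 1. Show that $\{x_n\}$ is well defined, has bounded 2-variation, and converges.*

Let $p\in\Omega$. Induction on $i$ gives
$$\|v_{n,i}-p\|\le\|u_n-p\|\le\|x_n-p\|. \tag{3.1}$$
Hence $\|z_n-p\|\le\|y_n-p\|\le\|x_n-p\|$. Each inequality defining $C_{n+1}$ describes a closed half-space or all of $H$. So every $C_n$ is closed and convex and contains $\Omega$, and
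$$\|x_n-x_0\|\le\|P_\Omega x_0-x_0\|. \tag{3.2}$$
For $m>n$ we have $x_m\in C_n$, and (2.1) gives
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2.$$
Thus $\{x_n\}$ has bounded 2-variation and converges to some $q\in C$. Since $x_{n+1}\in C_{n+1}$,
$$\|z_n-x_{n+1}\|\le\|y_n-x_{n+1}\|\le\|x_n-x_{n+1}\|.$$
Consequently $y_n\to q$, $z_n\to q$, and
$$\sum\|y_n-z_n\|^2<\infty,\qquad\sum t_n^2\|w_n\|^2<\infty. \tag{3.3}$$

*Step 2. Show that $q\in I(A,M)$.*

By (3.3) and $\sum\lambda_n^2=\infty$, a subsequence of $(y_n-z_n)/\lambda_n$ tends to $0$. We have
$$\frac{y_n-z_n}{\lambda_n}-Ay_n\in Mz_n.$$
Since $A$ is continuous and $M$ has a closed graph, $-Aq\in Mq$.

*Step 3. Show that $\liminf\|w_n\|=0$.*

For $\gamma=0$ this follows from (3.3). Let $\gamma>0$. By Step 1 and (C3), the sequence $(x_n,r_n,\beta_{n,1},\dots,\beta_{n,N})$ has bounded 2-variation. After rescaling, Lemma 2.3 gives a strictly increasing $\{\tau_n\}\subset[0,1]$ such that the increment of this sequence from $n$ to $m>n$ is $O(h^{1/2})$, where $h=\tau_m-\tau_n$. By (2.3),
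$$\|u_m-u_n\|\le\|x_m-x_n\|+b^{-1}|r_m-r_n|\,\|u_n-x_n\|=O(h^{1/2}).$$
The points $v_{n,i}$ and $T_iv_{n,i-1}$ are bounded by (3.1), and
$$\|v_{m,i}-v_{n,i}\|\le\|T_iv_{m,i-1}-T_iv_{n,i-1}\|+\|u_m-u_n\|+|\beta_{m,i}-\beta_{n,i}|\,\|T_iv_{n,i-1}-u_n\|.$$
Induction gives $\|v_{m,i}-v_{n,i}\|=O(h^{\gamma_1\cdots\gamma_i/2})$, so $\|w_m-w_n\|=O(h^{\gamma/2})$. Finally, $x_m\in C_{n+1}$ gives the last inequality in (2.6). Lemma 2.7 now applies.

*Step 4. Show that $q\in\mathrm{GEP}(F,\varphi)\cap\bigcap_iF(T_i)$.*

All limits in this step are taken along a subsequence on which $w_n\to0$. Fix $p\in\Omega$ and put $\varepsilon_{n,i}=\|u_n-p\|^2-\|v_{n,i}-p\|^2\ge0$. Since $S_{r_n}$ is firmly nonexpansive,
$$\|x_n-u_n\|^2+\varepsilon_{n,N}\le\|x_n-p\|^2-\|x_n+w_n-p\|^2\longrightarrow0 .$$
So $u_n\to q$ and $\varepsilon_{n,N}\to0$. By (2.3), $\|S_bx_n-u_n\|\le\|u_n-x_n\|\to0$. Hence $S_bq=q$, that is, $q\in\mathrm{GEP}(F,\varphi)$.

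From (2.2) and quasi-nonexpansiveness,
$$\varepsilon_{n,i}\ge\beta_{n,i}\varepsilon_{n,i-1}+\beta_{n,i}(1-\beta_{n,i})\|T_iv_{n,i-1}-u_n\|^2 .$$
By (C2) and downward induction, $\varepsilon_{n,i}\to0$ for every $i$, and $T_iv_{n,i-1}-u_n\to0$ for $i<N$. The latter also holds for $i=N$, because
$$\beta_{n,N}(T_Nv_{n,N-1}-u_n)=w_n+x_n-u_n\to0.$$
Thus $v_{n,i-1}\to q$ and $T_iv_{n,i-1}\to q$ for all $i$. Each $T_i$ is fixed-point closed, so $T_iq=q$.

*Step 5. Show that all four sequences converge to $P_\Omega x_0$.*

By Steps 2 and 4, $q\in\Omega$, and (3.2) forces $q=P_\Omega x_0$. Step 1 covers $x_n$, $y_n$, and $z_n$. Inequality (3.1) with $p=q$ covers $u_n$. □

**Theorem 3.2.** *Let $\gamma\in[0,1]$, assume (C1), and suppose that $\{1-\alpha_n\}$ violates $(D_\gamma)$. Then there is a problem of class $\gamma$, with continuous $T_i$, for which $\{x_n\}$ converges to a point outside $\Omega$. If $\gamma=1$, one can take $H=\mathbb R^7$, $T_1=\dots=T_{N-1}=I$, and $T_N$ a strict contraction.*

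*Proof.* We prescribe the orbit $\{x_n\}$ and then build the problem around it. The half-spaces produced by $T_N$ will contain all later points of the orbit. Those produced by $M$ will force the algorithm to follow it.

*Step 1. Construct the orbit.*

Take $X,\xi_n,\eta_n,G_n$ from Lemma 2.9, and apply Lemma 2.3 to $(\xi_n,G_n)$ to obtain $\{\rho_n\}$. Put
$$\zeta_n=(\xi_n,G_n,\rho_n),\qquad\tau_n=200(1+\sup_k\rho_k)\rho_n,\qquad\Delta_n=\tau_{n+1}-\tau_n.$$
Then $\|\zeta_m-\zeta_n\|^2\le|\tau_m-\tau_n|/200$ and $1.01^{-1}\le\Delta_{n+1}/\Delta_n\le1.01$.

Let $E=\mathbb R^2\times X\times\mathbb R^2$, let $\mathbf e$ be its first coordinate vector, and regard $X$ as a subspace of $E$. For large $R$ define $x_n=(a_n,b_n,\zeta_n)$, where
$$a_n=R+\frac{G_n+2\tau_n}{2R},\qquad b_n=\Bigl(R^2-G_n-\frac{(G_n+2\tau_n)^2}{4R^2}-\|\zeta_n\|^2\Bigr)^{1/2}.$$
Then $\|x_n\|^2=2R^2+2\tau_n$ and $\langle2R\mathbf e,x_n\rangle=\|x_n\|^2+G_n$. In particular,
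$$\langle x_n,x_m-x_n\rangle=\tau_m-\tau_n-\tfrac12\|x_m-x_n\|^2,\quad\forall m,n\ge1. \tag{3.4}$$
Define also
$$p=3R\mathbf e,\quad\sigma_n=\frac{G_n+\langle\eta_n,\xi_n\rangle}{\|x_n\|^2},\quad v_n=2R\mathbf e+\eta_n-\sigma_nx_n,\quad w_n=v_n-x_n.$$
As $R\to\infty$, the following estimates hold uniformly in $m,n$:
$$
\begin{gathered}
a_n,\,b_n=R+O(R^{-1}),\qquad|a_m-a_n|+|b_m-b_n|\le O(R^{-1})\|\zeta_m-\zeta_n\|,\\
\sigma_n=O(R^{-2}),\qquad|\sigma_m-\sigma_n|\le O(R^{-2})\bigl(\|\zeta_m-\zeta_n\|+\|\eta_m-\eta_n\|\bigr).
\end{gathered}
$$
They give $\|v_n-p\|=R+O(1)$, $\|x_n-p\|=\sqrt5R+O(1)$, and $\langle x_n,p-x_n\rangle=R^2+O(1)$. We may therefore fix $R$ so that $|\sigma_n|\le1$ and
$$\|x_m-x_n\|^2\le0.01|\tau_m-\tau_n|,\qquad\langle x_m,x_n\rangle\ge0,\qquad\langle x_n,p-x_n\rangle\ge2\sup_k\Delta_k, \tag{3.5}$$
$$\|v_m-v_n\|\le\tfrac32\|\eta_m-\eta_n\|+\tfrac18\|x_m-x_n\|,\qquad\|v_n-p\|\le\tfrac12\|x_n-p\|. \tag{3.6}$$
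By (3.5), $\{x_n\}$ converges to some $q\ne p$. We also have
$$\langle w_n,x_n\rangle=0,\qquad\langle w_n,x_m-x_n\rangle\ge t_n\quad(m>n). \tag{3.7}$$
The equality follows from the choice of $\sigma_n$. The inequality follows from (2.8) and (3.4), since its left side equals
$$G_m-G_n+\langle\eta_n,\xi_m-\xi_n\rangle+2(\tau_m-\tau_n)-(1+\sigma_n)\langle x_n,x_m-x_n\rangle .$$

*Step 2. Construct $C$ and the mappings $T_i$.*

We need $V:E\to E$ with $Vx_n=v_n$ and $\|Vx-p\|\le\frac12\|x-p\|$. If $\gamma=1$, the assignment $x_n\mapsto v_n$, $p\mapsto p$ is $\frac12$-Lipschitz by (3.6) and Lemma 2.9. Lemma 2.2 then gives a $\frac12$-Lipschitz $V$.

If $0<\gamma<1$, the assignment $x_n\mapsto v_n$ is $\gamma$-Hölder. If $\gamma=0$, it extends continuously to the compact set $\{x_n\}\cup\{q\}$, because $\|x_n\|$ is strictly increasing and $\{v_n\}$ converges. In these two cases Lemma 2.2 gives an extension $V_0$ that is $\gamma$-Hölder or continuous, respectively. Let $Vx$ be the projection of $V_0x$ onto the closed ball with center $p$ and radius $\frac12\|x-p\|$. Then $Vx_n=v_n$ by (3.6), and $\|Vx-Vy\|\le\|V_0x-V_0y\|+\frac12\|x-y\|$.

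Let $H=E\times\mathbb R$, identify $E$ with $E\times\{0\}$, and put
$$x_0=0,\qquad C=\{z\in E:\langle x_1,z-x_1\rangle\ge0\}.$$
Then $P_Cx_0=x_1$, and $C$ contains $p$ and all $x_n$ with $n\ge1$, by (3.4) and (3.5). The sequence $\{w_n\}$ is bounded, and (2.8) with $m=n+1$ gives $t_n^2=O(\Delta_n)$. So we can choose $\epsilon\in(0,1)$ such that, for all $n$,
$$\epsilon\|w_n\|^2\le2,\qquad\epsilon|\langle x_1,w_n\rangle|\le\Delta_1/2,\qquad\epsilon^2t_n^2\|w_n\|^2\le0.01\Delta_n. \tag{3.8}$$
Then $x_n+\epsilon w_n\in C$. For $n=1$ this follows from (3.7), and for $n\ge2$ from (3.4), (3.5), and (3.8).

Take $T_i=I$ for $i<N$, and
$$T_N=P_C\bigl((1-\epsilon)I+\epsilon V\bigr)\quad\text{on }C.$$
We have $\|T_Nx-p\|\le(1-\epsilon/2)\|x-p\|$, so $T_N$ is quasi-nonexpansive with $F(T_N)=\{p\}$. It has the regularity required for class $\gamma$, and it is a strict contraction if $\gamma=1$. Moreover, $T_Nx_n=x_n+\epsilon w_n$.

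Take $F=0$ and $\varphi=0$. At the point $x_n$, the algorithm then produces $u_n=x_n$ and
$$y_n=x_n+t_n\beta_{n,N}\epsilon w_n.$$
By (3.7) and (3.8),
$$\|y_n-x_m\|\le\|x_n-x_m\|,\quad\forall m>n. \tag{3.9}$$

*Step 3. Construct $A$ and $M$.*

Since $y_n-x_n\perp x_n$, identity (3.4) gives
$$\langle x_k,y_n-x_k\rangle=\tau_n-\tau_k-\tfrac12\|x_n-x_k\|^2+\langle x_k-x_n,y_n-x_n\rangle.$$
For $k\ne n$ we have $\Delta_n\le1.01|\tau_n-\tau_k|$. Hence (3.5) and (3.8) yield
$$\bigl|\langle x_k,y_n-x_k\rangle-(\tau_n-\tau_k)\bigr|\le0.02|\tau_n-\tau_k|,\quad\forall k,n\ge1. \tag{3.10}$$
In particular, $c_m=\langle x_{m+1},x_{m+1}-y_m\rangle$ lies in $[0.98\Delta_m,1.02\Delta_m]$. Define affine functions on $E$ by
$$\ell_m(z)=\frac{\langle x_{m+1},z-x_{m+1}\rangle}{c_m}.$$
Then $\ell_m(y_m)=-1$, and $\ell_m(p)\ge1$ by (3.5). From (3.10) and the bounds on $\Delta_{n+1}/\Delta_n$,
$$
\begin{gathered}
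\ell_m(y_{m+1})=0,\qquad\ell_m(y_{m+2})\ge0.9,\qquad\ell_m(y_n)\ge1\quad(n\ge m+3),\\
\ell_m(y_{m-k})\ge-1.05(k+1)1.01^k\quad(1\le k<m).
\end{gathered}
$$
Now $1+1.05(k+1)1.01^k\le1.9(5/3)^k$ for $k\ge1$. Indeed, this holds for $k=1$, and the left side grows by a factor of at most $1.515$ at each step. Altogether,
$$1-\ell_m(y_n)\le1.9\cdot0.6^{\,n-m},\quad\forall n\ne m. \tag{3.11}$$

Put $\delta_n=\delta\cdot0.6^n$. Since $c_n\ge0.98\Delta_1\cdot1.01^{-n}$, we can choose $\delta>0$ with $\delta_n\|x_{n+1}\|/c_n\le0.2$ for all $n$. On $H$ define
$$\psi_n(z,s)=s+\delta_n(\ell_n(z)-1),\qquad Q=\bigcap_n\{\psi_n\ge0\}.$$
The set $Q$ is closed and convex and contains $p$. The gradient of $\psi_n$ is $\nu_n=(\delta_nx_{n+1}/c_n,1)$. It satisfies $\|\nu_n\|^2\le1.04$ and, by (3.5), $\langle\nu_m,\nu_n\rangle\ge1$.

As $\psi_n(y_n)=-2\delta_n$, the projection of $y_n$ onto $\{\psi_n\ge0\}$ is
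$$z_n=y_n+\mu_n\nu_n,\qquad\mu_n=2\delta_n/\|\nu_n\|^2\ge1.9\delta_n.$$
For $m\ne n$, (3.11) gives
$$\psi_m(z_n)=\delta_m(\ell_m(y_n)-1)+\mu_n\langle\nu_m,\nu_n\rangle\ge-1.9\delta_n+\mu_n\ge0.$$
Thus $z_n\in Q$, and so $z_n=P_Qy_n$. Expanding the squares shows that, for $z\in E$,
$$\|z_n-z\|\le\|y_n-z\|\iff\langle\nu_n,z-y_n\rangle\ge\delta_n\iff\ell_n(z)\ge0. \tag{3.12}$$
Take $A=0$, and let $M$ be the normal cone operator of $Q$. Then $J_{M,\lambda}=P_Q$ for every $\lambda>0$, and $\Omega=\{p\}$.

*Step 4. Show that (1.3) generates the prescribed orbit.*

Suppose that it has generated $x_1,\dots,x_n$. For $k\le n$, (3.4) and (3.5) give $\ell_k(x_{n+1})\ge0$. Together with (3.9) and (3.12), this shows that $x_{n+1}\in C_{n+1}$. On the other hand, $C_{n+1}\subset\{z\in E:\ell_n(z)\ge0\}$, and $x_{n+1}$ is the point of least norm in this half-space. Hence $P_{C_{n+1}}x_0=x_{n+1}$. The iterates therefore converge to $q\notin\Omega$. If $\gamma=1$, then $X=\mathbb R^2$ and $\dim H=7$. □

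**Theorem 3.3.** *Assume (C1) and $\sum\lambda_n^2<\infty$. Then there is a problem with $T_1=\dots=T_N=I$ for which $\{x_n\}$ converges to a point outside $\Omega$.*

*Proof.* Let $H=\ell^2\times\mathbb R$, let $C=\ell^2\times\{0\}$ with standard basis $\{e_n\}_{n\ge1}$, and let $\mathbf f=(0,1)$. Take $x_0=0$ and $F=0$, $\varphi=0$, $A=0$, so that $y_n=u_n=x_n$ in (1.3). With $e_0=0$, put
$$d_n=e_n-\tfrac12e_{n-1},\qquad s_n=5(\lambda_n+\lambda_{n+1}).$$
By the intermediate value theorem, there is $a_n\in(0,1)$ such that $g_n=\mathbf f-a_nd_n$ satisfies $\lambda_n\|g_n\|^2=2a_ns_n$. Define
$$x_n=\sum_{k<n}s_ke_k,\quad z_n=x_n-\lambda_ng_n,\quad q=\sum_ks_ke_k,\quad p=q+\sum_n\Bigl(\sum_{k\le n}2^{k-n}s_k\Bigr)e_n .$$
The series converge because $\{s_n\}\in\ell^2$. We have $\langle q-x_n,d_n\rangle=s_n$ and $\langle p-x_n,d_n\rangle=2s_n$. Therefore
$$\langle z_n-p,g_n\rangle=0,\qquad\langle z_n-q,g_n\rangle=-a_ns_n<0. \tag{3.13}$$
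For $m>n$, the bound $\|d_k\|^2\le5/4$ gives
$$\langle z_m-z_n,g_m-g_n\rangle\ge a_ns_n+\tfrac12a_ms_{m-1}-\tfrac52(\lambda_na_n+\lambda_ma_m)\ge0 .$$
So the pairs $(z_n,g_n)$ and $(p,0)$ lie in the graph of a maximal monotone operator $M$. Then $p\in\Omega$ and $J_{M,\lambda_n}x_n=z_n$, while $0\notin Mq$ by (3.13).

For $z\in C$, the inequality $\|z_k-z\|\le\|x_k-z\|$ is equivalent to $\langle z-q,d_k\rangle\ge0$. These inequalities for $k\le n$ force $\langle z,e_k\rangle\ge s_k$ for $k\le n$, and $x_{n+1}$ satisfies them with equality. By induction, (1.3) generates $\{x_n\}$, whose limit $q$ is not in $\Omega$. □

Combining Theorems 3.1–3.3 with Lemmas 2.5 and 2.6 gives the characterization announced in the introduction.

**Theorem 3.4.** *Let $\gamma\in[0,1]$. Assume (C1) and (C2), and also (C3) if $\gamma>0$. The following are equivalent:*

*(a) for every problem of class $\gamma$, in every real Hilbert space, the sequences in (1.3) converge strongly to $P_\Omega x_0$;*

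*(b) $\sum\lambda_n^2=\infty$, and $\{1-\alpha_n\}$ satisfies $(D_\gamma)$.*

*If $\{\alpha_n\}$ is nondecreasing, the second condition in (b) is equivalent to*
$$\sum(1-\alpha_n)^{2/(1+\gamma)}=\infty\quad(\gamma<1),\qquad\sum\frac{1-\alpha_n}{\log(n+1)}=\infty\quad(\gamma=1).$$
*For $\gamma>0$ and general $\{\alpha_n\}$, it is not invariant under rearrangement, and it is not equivalent to any condition $\sum f_n(\alpha_n)=\infty$ with $f_n\ge0$.*

## 4. Applications

We record two consequences with explicit hypotheses. For $A:C\to H$, let $\mathrm{VI}(A,C)$ be the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

**Theorem 4.1.** *Let $F,\varphi$ be as in Lemma 2.1, let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $T_1,\dots,T_N:C\to C$ be quasi-nonexpansive and Lipschitz on bounded sets. Suppose that*
$$\Omega=\bigcap_{i=1}^NF(T_i)\cap\mathrm{GEP}(F,\varphi)\cap\mathrm{VI}(A,C)\ne\emptyset.$$
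*Run (1.3) with $z_n=P_C(y_n-\lambda_nAy_n)$. If (C1)–(C3) hold, $\sum\lambda_n^2=\infty$, and $\sum(1-\alpha_n)/\log(n+1)=\infty$, then all four sequences converge strongly to $P_\Omega x_0$.*

*Proof.* Let $M$ be the normal cone operator of $C$, so that $J_{M,\lambda}=P_C$ and $I(A,M)=\mathrm{VI}(A,C)$. The proof of Theorem 3.1 uses $A$ only on $C$, and $(D_1)$ holds by Lemma 2.5. □

The next scheme is the Hilbert space form of the one in [11].

**Theorem 4.2.** *Let $\{T_i\}_{i\in\Lambda}$ be any family of quasi-nonexpansive self-mappings of $C$, each Lipschitz on bounded sets, with $Z=\bigcap_iF(T_i)\ne\emptyset$. Take $x_0\in H$, $C_1=C$, $x_1=P_Cx_0$, and*
$$
\begin{aligned}
&y_{n,i}=\alpha_nx_n+(1-\alpha_n)T_ix_n,\\
&C_{n+1}=\{z\in C_n:\|y_{n,i}-z\|\le\|x_n-z\|,\ \forall i\in\Lambda\},\\
&x_{n+1}=P_{C_{n+1}}x_0 .
\end{aligned}
$$
*If $\alpha_n\in[0,1]$ and $\sum(1-\alpha_n)/\log(n+1)=\infty$, then $x_n\to P_Zx_0$.*

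*Proof.* As in Step 1 of Theorem 3.1, $Z\subset C_n$, and $\{x_n\}$ has bounded 2-variation and a limit $q$ with $\|q-x_0\|\le\|P_Zx_0-x_0\|$. Fix $i$. Lemmas 2.3, 2.5, and 2.7, with $w_n=T_ix_n-x_n$, give $\liminf\|T_ix_n-x_n\|=0$. So $T_iq=q$ for each $i$, and $q=P_Zx_0$. □

**Remark 4.3.** Theorem 3.1 with $\gamma=0$ contains Theorem 1.2. For the same Lipschitz mappings, under (C1)–(C3), the case $\gamma=1$ permits $\alpha_n=1-1/n$ and $\lambda_n=2\alpha/\sqrt n$. By contrast, $\alpha_n=1-1/((n+2)\log(n+2))$ satisfies $\sum\alpha_n(1-\alpha_n)=\infty$, yet by Lemma 2.5 and Theorem 3.2 it fails on a problem in $\mathbb R^7$.

**Remark 4.4.** Necessity in Theorem 3.4 refers to the full algorithm (1.3) and to a whole class of problems. We do not claim it for an individual problem or for the schemes of this section. If $\gamma>0$ and (C3) fails, then $(D_0)$ remains sufficient and $(D_\gamma)$ remains necessary, but the exact condition is not determined here.
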